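# τ-FedHT: Non-IID Data Rescue Fixed Hard-Threshold Compression in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard-threshold compression with Error-Feedback is a cheap way to reduce traffic in Federated Learning (FL). With a fixed threshold and a decaying stepsize, it has been observed to lose accuracy on non-IID data, and the known remedy is to shrink the threshold. We ask whether this loss is inherent in what the clients send. We leave the clients unchanged and optimize over all servers. For strongly convex losses and stepsizes of order $1/t$, the roles of IID and non-IID data are then reversed. On generic non-IID data, for *every* fixed threshold, our server τ-FedHT has excess loss $O(\log\log T/T)$ almost surely, while each coordinate is uploaded only $O(\log T)$ times. Under Gaussian noise its regret is asymptotic to $C^*\log T$ for an explicit $C^*$, and on almost every instance no server improves this constant. On IID data, the best rate of any server is $(\log T)^{-2+o(1)}$.

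## I. Introduction

In FL, clients compute updates on private data and a server combines them [1]. Communication is the bottleneck, so the updates are often sparsified, and Error-Feedback (EF) stores the unsent part for later rounds [2]. The hard-threshold compressor sends the entries whose magnitude reaches a threshold $\lambda$ [3]. It needs only $d$ comparisons for a model with $d$ parameters.

Lu et al. [4] found experimentally that a fixed threshold stalls training when the stepsize decays and the data are non-IID. Their method γ-FedHT therefore ties the threshold to the stepsize and sends it to zero. Existing theory points the same way, since its bounds contain an error term proportional to the squared threshold [3], [5].

All these results concern a server that adds the uploads to its model. They leave a basic question open: *what can the best possible server achieve with fixed-threshold clients, and is non-IID data still the obstacle?*

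We show that non-IID data are what makes fast convergence possible. A non-IID client has a nonzero gradient at the global optimum, so its buffer keeps filling and firing, and the firing times measure that gradient precisely. IID clients fall silent once the model is good.

Our contributions are as follows:

- We propose τ-FedHT, a server that decodes the upload times. For any fixed threshold it attains the almost-sure rate of uncompressed training on generic non-IID data, with logarithmic traffic.
- We determine the exact price of a fixed threshold under Gaussian noise. Each client's contribution to the optimal regret on each coordinate is multiplied by $\psi(P)=e^{-P}\big((e^P-1)/P\big)^3$, where $P$ is proportional to the threshold divided by the heterogeneity. The lower bound covers all servers.
- We prove that on IID data no server converges at a polynomial rate, and we find the optimal logarithmic exponent.

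## II. Preliminaries

**The optimization problem:** We minimize $f=\sum_{i=1}^n p_if_i$ over $\mathbb R^d$, where $p_i>0$ and $\sum_i p_i=1$. The minimizer is $x^*$ and the minimum is $f^*$. We write
$$H=\nabla^2f(x^*),\qquad \zeta_{ij}=\partial_jf_i(x^*).$$
The numbers $\zeta_{ij}$ measure heterogeneity. They satisfy $\sum_ip_i\zeta_{ij}=0$, and they all vanish on IID data.

**Hard-threshold clients with EF:** The threshold $\lambda>0$ is fixed, and the stepsize is $\gamma_t=c/(t+b)$ with $c>0$, $b\ge0$. In round $t\ge1$ the server broadcasts $x_t$. Each client $i$ in the participating set $\mathcal S_t$ computes $g_t^i=\nabla f_i(x_t)+\xi_t^i$ and adds $\gamma_tg_t^i$ to its buffer, which is initially zero. It uploads every buffer entry of magnitude at least $\lambda$ and resets that entry to zero. This is the fixed-threshold baseline of [4] with one local step.

**Servers and metrics:** A *server* is any measurable rule that chooses $x_t$ from the earlier uploads and an independent random seed. We evaluate the broadcast models, through $f(x_t)-f^*$ and the regret
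$$R_T=\sum_{t\le T}\big(f(x_t)-f^*\big).$$

**Channels and periods:** A *channel* is a pair $(i,j)$ of a client and a coordinate. We omit these indices when the channel is fixed. Put $\gamma_t^i=\gamma_t\mathbf 1\{i\in\mathcal S_t\}$ and $\Gamma_t^i=\sum_{l<t}\gamma_l^i$.

The $r$-th upload of a channel occurs in round $\tau_r-1$, and $\tau_0=1$. Its *period* is $I_r=[\tau_{r-1},\tau_r)$, and its value is
$$v_r=\sum_{l\in I_r}\gamma_l^i\,\partial_jf_i(x_l)+N_r,\qquad N_r=\sum_{l\in I_r}\gamma_l^i\xi_l^{ij}.\tag{1}$$
We also define $r(t)=\max\{r:\tau_r\le t\}$ and
$$D_r=\sum_{l\in I_r}\gamma_l^i,\qquad Q_r=\sum_{l\in I_r}(\gamma_l^i)^2,\qquad J_r=\sum_{s\le r}\frac{D_s^2}{Q_s}.$$

## III. Motivation

This section is heuristic and assumes full participation. It addresses two questions:

- What does a late upload reveal?
- When do uploads keep arriving?

### A. The Information Is in the Timing

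A late upload has magnitude close to $\lambda$, so adding it to the model causes a jump that never shrinks. However, the server also knows $D_r$. By (1), $v_r/D_r$ is an average gradient whose noise has variance of order $Q_r/D_r^2$. If $D_r$ is of constant order, this variance is of order $1/\tau_r$. A single upload is then as precise as an average of a constant fraction of all gradients computed so far.

### B. Heterogeneity Keeps the Uploads Coming

Near $x^*$, a buffer drifts by about $c\zeta_{ij}\log(t/s)$ between rounds $s$ and $t$. If $\zeta_{ij}\ne0$, it fires whenever the round number grows by the factor $\exp(\lambda/(c|\zeta_{ij}|))$. If $\zeta_{ij}=0$, only the model error and the noise move the buffer, and under fast convergence both have a finite total effect.

## IV. The Timing-Aware Server

The technical challenge is that the uploads are stale by an arbitrarily large constant factor in time, and the channels fire at different times. We correct for staleness with estimates $\hat h^{ij}$ of the rows of $\nabla^2f_i(x^*)$. With $r=r(t)$, define the affine function
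$$G_t^{ij}(x)=\frac1{J_r}\sum_{s\le r}\frac{D_s}{Q_s}\Big[v_s+\sum_{l\in I_s}\gamma_l^i\langle\hat h^{ij},x-x_l\rangle\Big].\tag{2}$$
This is an inverse-variance weighted estimate of $\partial_jf_i(x)$. Let $\hat x_t$ solve $\sum_ip_iG_t^{ij}(x)=0$ for all $j$. If some channel has not yet uploaded, or there is no unique solution, let $\hat x_t$ be the current anchor $y_m$ below.

**Algorithm 1: τ-FedHT.** The inputs are $p_i$, $\gamma_t$, the smoothness constant $L$ and any $y_1$. Stage $m=1,2,\dots$ starts in round $T_m$ with anchor $y_m$.

*Subroutine Probe$(y)$.* Broadcast $y$ from the current round $s$. Stop before the first round $s'\ge2s$ such that either every channel has uploaded at least twice in $[s,s')$, or $\Gamma_{s'}^i-\Gamma_s^i\ge m$ for all $i$ (a *timeout*). For each channel with at least two uploads in $[s,s')$, return $v_r/D_r$ for the latest one. For the other channels return $0$.

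1. Set $(\hat g^{ij})=\text{Probe}(y_m)$ and $\hat g=\sum_ip_i\hat g^i$.
2. If $\|\hat g\|>m^{-1/2}$, set $y_{m+1}=y_m-\hat g/L$ and end the stage. This is a *descent stage*.
3. Otherwise this is a *tracking stage*. Put $\delta_m=\sqrt{m/T_m}$. For each basis vector $\mathbf e_k$, run one probe and set $\hat h_k^{ij}=\big(\text{Probe}(y_m+\delta_m\mathbf e_k)^{ij}-\hat g^{ij}\big)/\delta_m$.
4. Let $T_m'$ be the current round. In the *tracking rounds* $t=T_m',\dots,(T_m')^2$, broadcast the projection of $\hat x_t$ onto the ball of radius $m^{-1/4}$ around $y_m$. The last broadcast becomes $y_{m+1}$.

The clients keep their $O(d)$ cost. The server stores $O(nd^2)$ numbers.

## V. Theoretical Analysis

### A. Regularity Assumptions

**Assumption 1** (Smoothness and strong convexity). Each $f_i$ is $C^2$ with an $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex.

**Assumption 2** (Participation). The sets $\mathcal S_t$ are deterministic and known to the server. For some $q_i>0$, the sequence $\Gamma_t^i-cq_i\log t$ converges.

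Sampling $S$ clients uniformly in each round, independently of everything else, satisfies this almost surely with $q_i=S/n$. That case is covered by conditioning on the samples.

**Assumption 3** (Sub-Gaussian noise). For all real $u$, $\mathbb E[e^{u\xi_t^{ij}}\mid\text{past}]\le e^{u^2\sigma^2/2}$.

**Assumption 4** (Gaussian noise). The $\xi_t^{ij}$ are independent $\mathcal N(0,\sigma_{ij}^2)$ variables with $\sigma_{ij}>0$.

Assumptions 1–3 are in force throughout. Assumption 4 is used where stated.

### B. Convergence Rate and Optimality of τ-FedHT

Call an instance *fully heterogeneous* if every $\zeta_{ij}$ is nonzero. For such an instance define
$$P_{ij}=\frac{\lambda}{cq_i|\zeta_{ij}|},\qquad \psi(P)=e^{-P}\Big(\frac{e^P-1}{P}\Big)^3,\qquad C^*=\frac12\sum_{i,j}\frac{p_i^2\sigma_{ij}^2}{q_i}(H^{-1})_{jj}\,\psi(P_{ij}).$$

**Theorem 1** (Rate and traffic on non-IID data). *For every $\lambda>0$ and every fully heterogeneous instance, τ-FedHT almost surely satisfies*
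$$f(x_T)-f^*=O\Big(\frac{\log\log T}{T}\Big).$$
*The number of entries uploaded in $T$ rounds is almost surely asymptotic to $\frac c\lambda\sum_iq_i\|\nabla f_i(x^*)\|_1\log T$.*

**Remark 1.** The factor $\log\log T$ is already present for an uncompressed sample mean, by the law of the iterated logarithm. No relation between $\lambda$, $c$ and $\mu$ is required.

**Theorem 2** (Exact regret). *If Assumption 4 also holds in Theorem 1, then $R_T/\log T\to C^*$ almost surely.*

**Theorem 3** (Optimality among all servers). *Let $n\ge2$ and let Assumption 4 hold. Consider the instances $f_i^\theta(x)=f_i(x)+\langle\theta_i,x\rangle$, $\theta\in\mathbb R^{nd}$. Fix any server, which may know everything except $\theta$. For Lebesgue-almost every $\theta$, the instance is fully heterogeneous and*
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\ge C^*(\theta)\ \text{ almost surely},\qquad \limsup_{T\to\infty}\frac{\mathbb ER_T}{\log T}\ge C^*(\theta).$$

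**Remark 2.** An exceptional set is unavoidable, because a server may always broadcast one fixed point and happen to be right.

**Theorem 4** (IID data).

*(a) Let Assumption 4 hold, and let every client have the loss $f(x)+\langle\theta,x\rangle$, $\theta\in\mathbb R^d$. For every server and all but countably many $\theta$,*
$$\sum_t\gamma_t\|x_t-x^*\|=\infty\quad\text{almost surely}.$$
*For these $\theta$ and every $\epsilon>0$, the bounds $f(x_T)-f^*=O(\log^{-2-\epsilon}T)$ and $R_T=O(T\log^{-2-\epsilon}T)$ fail almost surely, and they also fail in expectation.*

*(b) A server that knows $\mu$ and $L$ can achieve $f(x_T)-f^*=O(\log^{-2}T)$ almost surely on every instance.*

**Remark 3.** IID clients can be repaired by making them heterogeneous. Add $\langle a_i,x\rangle$ to $f_i$, where $\sum_ip_ia_i=0$ and no $a_i$ has a zero entry. Then $f$ is unchanged and Theorem 1 applies.

### C. Basic Estimates

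Asymptotic notation is pathwise, so constants may depend on the instance and the sample path. Put $\ell_t=\sqrt{\log\log(t+16)/t}$.

We use Hardy's inequality, $\sum_{t\le T}(t^{-1}\sum_{l\le t}a_l)^2\le4\sum_{t\le T}a_t^2$. Strong convexity and Cauchy–Schwarz give
$$\sum_{2^k\le t<2^{k+1}}\gamma_t\|x_t-x^*\|\le c\,2^{-k/2}\big(2R_{2^{k+1}}/\mu\big)^{1/2}.\tag{3}$$

By Assumption 2, the series $\sum_l\gamma_l(\mathbf 1\{i\in\mathcal S_l\}-q_i)$ converges. Kronecker's lemma and summation by parts give
$$\#\{l<t:i\in\mathcal S_l\}\sim q_it,\qquad\sum_{l\ge t}(\gamma_l^i)^2\sim c^2q_i/t.\tag{4}$$
Hence any sequence of times with $\tau_r/\tau_{r-1}\to e^P>1$ satisfies
$$D_r\to cqP,\qquad Q_r\sim\frac{c^2q(1-e^{-P})}{\tau_{r-1}},\qquad J_r\sim\kappa\tau_r,\quad\text{where }\kappa=\frac{qP^2e^P}{(e^P-1)^2}.\tag{5}$$
Since $r(T)\sim(\log T)/P$, it also satisfies
$$\sum_{\tau_1\le t\le T}\frac1{J_{r(t)}}\sim\frac{e^P-1}{\kappa P}\log T=\frac{\psi(P)}q\log T.\tag{6}$$

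For a channel let $M_t=\sum_{l<t}\gamma_l^i\xi_l^{ij}$. Let $M_t^*$ be the maximum over channels of $\sup_{l\ge t}|M_l-M_t|$. Note that $M_t^*\le2M_s^*$ for $t\ge s$.

**Lemma 1.** *For any sequence of finite stopping times $T_m$, almost surely $M_{T_m}^*=O(\sqrt{\log m/T_m})$. In particular, $M_t^*=O(\ell_t)$.*

*Proof.* We have $\sum_{l\ge t}\gamma_l^2\le2c^2/t$. The exponential maximal inequality therefore gives $\Pr(M_{T_m}^*>u/\sqrt{T_m})\le2nd\,e^{-u^2/(4c^2\sigma^2)}$. Take $u=3c\sigma\sqrt{\log m}$ and apply Borel–Cantelli. For the last claim take $T_m=2^m$. ∎

**Lemma 2.** *For any server and any channel, the following hold almost surely.*

*(a) If $\zeta\ne0$ and $x_t\to x^*$, there are infinitely many uploads and $\tau_r/\tau_{r-1}\to e^P$.*

*(b) Suppose $\sum_t\gamma_t\|x_t-x^*\|<\infty$. If $\zeta\ne0$, then $\tau_re^{-rP}$ has a finite positive limit. If $\zeta=0$, there are finitely many uploads.*

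*Proof.* Let $\Lambda_t=\sum_{l<t}\gamma_l^ig_l^{ij}$. Then $\tau_r$ is the first $t>\tau_{r-1}$ with $|\Lambda_t-\Lambda_{\tau_{r-1}}|\ge\lambda$. Under either hypothesis on $x_t$, Lemma 1 and smoothness give, uniformly in $t>s$ as $s\to\infty$,
$$\Lambda_t-\Lambda_s=(\zeta+o(1))(\Gamma_t-\Gamma_s)+o(1).$$
If $\zeta\ne0$, it follows that there are infinitely many uploads, that $v_r\to\lambda\operatorname{sign}\zeta$, and that $D_r\to\lambda/|\zeta|$. Assumption 2 then gives $\tau_r/\tau_{r-1}\to e^P$. This proves (a).

In (b), the sequence $\Lambda_t-\zeta\Gamma_t$ converges, which settles the case $\zeta=0$. For $\zeta\neq0$, the overshoot $|v_r|-\lambda$ is at most $\gamma_l|\zeta|+L\gamma_l\|x_l-x^*\|+M_l^*$ at $l=\tau_r-1$. This is summable in $r$, because $\tau_r$ grows geometrically. So $\Lambda_{\tau_r}-r\lambda\operatorname{sign}\zeta$ converges. Therefore $|\zeta|\Gamma_{\tau_r}-r\lambda$ converges, and so does $\log\tau_r-rP$. ∎

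The next lemma is used for both the upper and the lower bound.

**Lemma 3.** *Let $\eta_t$ and $w_t$ be $\mathbb R^d$-valued and adapted to a filtration $(\mathcal G_t)$. Let $V_1\succeq V_2\succeq\dots\succeq0$, where $V_1$ is deterministic and $V_{t+1}$ is $\mathcal G_t$-measurable. Suppose that, given $\mathcal G_t$, the increment $\Delta_t=\eta_{t+1}-\eta_t$ is $\mathcal N(0,V_t-V_{t+1})$. Write $\eta_\infty=\lim\eta_t$ and $\nu_t=\operatorname{tr}V_t$.*

*Almost surely on the event $\nu_t=O(1/t)$, we have $\|\eta_t-\eta_\infty\|=O(\ell_t)$. If also $\sum_{t\le T}\|w_t-\eta_\infty\|^2=O(\log^{5/4}T)$, then*
$$\sum_{t\le T}\|w_t-\eta_\infty\|^2=\sum_{t\le T}\big(\|w_t-\eta_t\|^2+\nu_t\big)+o(\log T).$$

*Proof.* For each coordinate, the conditional probability of ever moving more than $u\sqrt{\nu_t}$ after time $t$ is at most $2e^{-u^2/2}$. Borel–Cantelli with $t=2^k$ and $u=2\sqrt{\log k}$ proves the first claim.

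Define
$$\Phi_T=\sum_{t\le T}\|w_t-\eta_T\|^2+T\nu_T,\qquad Y_T=\sum_{t\le T}(w_t-\eta_T),\qquad B_T=\sum_{t\le T}\|w_t-\eta_\infty\|.$$
Expanding the squares gives
$$\Phi_{T+1}-\Phi_T=\|w_{T+1}-\eta_{T+1}\|^2+\nu_{T+1}+\chi_T,$$
where $\chi_T=-2\langle Y_T,\Delta_T\rangle+T(\|\Delta_T\|^2-\nu_T+\nu_{T+1})$. The term $\chi_T$ has conditional mean zero and conditional variance at most $(4\|Y_T\|^2+2T^2\nu_T)(\nu_T-\nu_{T+1})$.

Since $\|Y_T\|\le B_T+O(T\ell_T)$, these variances sum over $[2^k,2^{k+1})$ to $O(2^{-k}B_{2^{k+1}}^2+\log k)$. Moreover,
$$2^{-k}B_{2^{k+1}}^2\le8\sum_{2^{k+1}\le t<2^{k+2}}(B_t/t)^2.$$
By Hardy's inequality, the total conditional variance up to time $T$ is $O(\log^{5/4}T)$. By the martingale strong law, a martingale with total conditional variance $W_T$ is almost surely $O(1+W_T^{2/3})$. Hence $\sum_{t<T}\chi_t=o(\log T)$.

Finally, $\Phi_T$ differs from $\sum_{t\le T}\|w_t-\eta_\infty\|^2$ by $O(B_T\ell_T+T\ell_T^2)$. This is $o(\log T)$, because $B_T^2=O(T\log^{5/4}T)$. ∎

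### D. Proof of Theorem 1

Let $\varepsilon_m=\|y_m-x^*\|$ and $U_t=\sum_{l<t}\|x_l-x^*\|$. Every probe ends and at least doubles the round number, so $T_m\ge2^{m-1}$. All estimates below are for large $m$.

**Step 1: the models converge.** Consider a probe at $y$ that starts in round $s$ of stage $m$.

If a channel uploads at least twice, its last period lies inside the probe. Then $v_r=D_r\partial_jf_i(y)+N_r$, with $|v_r|\ge\lambda$ and $|N_r|\le2M_s^*\le\lambda/2$. Thus $D_r|\partial_jf_i(y)|\ge\lambda/2$, and
$$|v_r/D_r-\partial_jf_i(y)|\le4|\partial_jf_i(y)|\,M_s^*/\lambda.\tag{7}$$

Otherwise the probe timed out. The channel then had a silent stretch of stepsize mass at least $(m-c)/2$, during which its buffer moved by less than $2\lambda$. So $|\partial_jf_i(y)|=O(1/m)$.

In both cases, $\|\hat g-\nabla f(y_m)\|=O((1+\varepsilon_m)/m)$. A descent stage therefore gives
$$\varepsilon_{m+1}\le\Big(1-\frac{\mu}{2L}\Big)\varepsilon_m+O(1/m).$$
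In a tracking stage, $\mu\varepsilon_m\le\|\nabla f(y_m)\|$ gives $\varepsilon_m=O(m^{-1/2})$, and hence $\varepsilon_{m+1}=O(m^{-1/4})$. It follows that $\varepsilon_m\to0$ and $x_t\to x^*$.

There are infinitely many tracking stages. Otherwise $\varepsilon_m=O(1/m)$, so $\|\hat g\|=O(1/m)$, which contradicts the test in line 2.

Lemma 2(a) now gives (5) for every channel. Summing $r(T)\sim(\log T)/P_{ij}$ over channels proves the traffic formula.

**Step 2: the Hessian estimates converge.** Choose an integer $K\ge2$ with $\tau_{r+2}\le K\tau_r$ for all channels and all large $r$. A late probe that starts in round $s$ sees two uploads on every channel by round $Ks$. The stepsize mass up to then is $O(1)$, so there is no timeout. Hence $T_m'\le K^{d+1}T_m$.

By (7) and Lemma 1, the probe errors are $O(\sqrt{\log m/T_m})=o(\delta_m)$. Since $f_i\in C^2$, the estimate $\hat h^{ij}$ converges along tracking stages to row $j$ of $\nabla^2f_i(x^*)$.

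**Step 3: linearization.** Define
$$z_t^{ij}=\frac1{J_{r(t)}}\sum_{s\le r(t)}\frac{D_s}{Q_s}N_s,\qquad z_t=\Big(\sum_ip_iz_t^{ij}\Big)_{j\le d},\tag{8}$$
with $z_t^{ij}=0$ before the first upload. By (5), $D_s/(Q_sJ_{r(t)})=O(\tau_{s-1}/t)$. Lemma 1 and the geometric growth of $\tau_s$ give $\|z_t\|=O(\ell_t)$.

By (1) and (2), $G_t^{ij}(x^*)-\zeta_{ij}-z_t^{ij}$ is a weighted sum over $l<t$ of the terms
$$\partial_jf_i(x_l)-\zeta_{ij}-\langle\hat h^{ij},x_l-x^*\rangle,$$
with weights $O(1/t)$. By Steps 1 and 2, this sum is $o(U_t/t)+O(1/t)$. The matrix of the system defining $\hat x_t$ tends to $H$, and $\sum_ip_i\zeta_{ij}=0$. So, along tracking rounds,
$$\hat x_t-x^*=-H^{-1}z_t+o\big(U_t/t+\|z_t\|\big)+O(1/t).\tag{9}$$

**Step 4: the rate.** In a late tracking stage the ball contains $x^*$, because $\varepsilon_m=O(m^{-1/2})$. The projection therefore does not increase the distance to $x^*$, and in tracking rounds
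$$\|x_t-x^*\|\le o(U_t/t)+O(\ell_t).\tag{10}$$
On any late interval $[t_0,t]$ where (10) holds, we have $U_{l+1}\le(1+\frac1{4l})U_l+O(\ell_l)$. Iterating gives
$$U_t=O\big((t/t_0)^{1/4}U_{t_0}+t\ell_t\big).\tag{11}$$

Take $t_0=T_m'$ and $t=t_0^2$. Since $U_{t_0}=O(t_0)$, we get $\varepsilon_{m+1}=O(t_0^{-3/4})=O(2^{-3m/4})$. The next stage then has $\|\hat g\|=O(1/m)$, so it is also a tracking stage.

Thus all late stages are tracking stages, and $T_{m+1}\ge T_m^2$. This gives $m=O(\log\log T_m)$ and $\delta_m=O(\ell_{T_m})$.

In a probing round $t$ of such a stage, $x_t$ is within $\delta_m$ of $x_{T_m-1}$, and $t\le K^{d+1}T_m$. So (10) holds in probing rounds too. Applying (11) with a fixed large $t_0$ gives $U_t=O(t\ell_t)$, and then $\|x_t-x^*\|=O(\ell_t)$. Smoothness completes the proof. ∎

### E. Proof of Theorem 2

Write $\|u\|_A^2=u^\top Au$. We first prove that
$$\sum_{t\le T}\|z_t\|_{H^{-1}}^2\sim2C^*\log T.\tag{12}$$
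The upload times depend on the noise, so we compare them with deterministic times.

**Step 1: deterministic times.** Choose a rational $\phi$ for each channel. Replace its upload times by $\tau_r'=\lceil e^{rP+\phi}\rceil$ for large $r$, merging the earlier rounds into one period. Primes denote the resulting quantities in (8).

The processes $z_t'^{\,ij}$ are centered Gaussian and independent across channels. For a large $t_0$ and $t_0\le t\le u$, a direct computation gives
$$\operatorname{Cov}(z_t'^{\,ij},z_u'^{\,ij})=\sigma_{ij}^2/J'_{r'(u)}.$$
So they have independent increments and tend to zero.

Apply Lemma 3 from time $t_0$, with $\eta_t=w_t=H^{-1/2}(z_t'-z_{t_0}')$ in its own filtration and $V_t=\operatorname{Cov}(H^{-1/2}z_t')$. The growth hypothesis follows from the lemma's first claim. Together with (6), this proves (12) for $z'$, almost surely for all rational choices at once.

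**Step 2: comparison.** Fix a channel. By Theorem 1 and Lemma 2(b), $\log\tau_r-rP$ has a random limit $\phi^*$. For rational $\phi$ and rational $0<\epsilon<P/3$, put
$$\alpha_s=e^{sP/2}|N_s'|,\qquad\omega_s=e^{sP/2}\max\{|M_t-M_{\tau_s'}|:|\log(t/\tau_s')|\le\epsilon\}.$$
Each of these two sequences is eventually independent and has bounded fourth moments. By (4) and Doob's inequality, $\limsup\mathbb E\alpha_s^2\le C$ and $\limsup\mathbb E\omega_s^2\le C\epsilon$. Here and below, $C$ is independent of $\epsilon$ and uniform for bounded $\phi$. By the strong law, the Cesàro means of $\alpha_s^2$ and $\omega_s^2$ obey the same bounds, almost surely for all rational $(\phi,\epsilon)$.

Now take $|\phi-\phi^*|<\epsilon/2$. For large $s$ we have $e^{sP/2}|N_s-N_s'|\le C(\omega_s+\omega_{s-1})$. By (5), both sets of times satisfy
$$\frac{D_s}{Q_sJ_r}=(a+o(1))\,e^{-(r-s)P}\quad\text{as }s\to\infty,\text{ uniformly in }r\ge s,$$
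with the same constant $a=a(P,c,q)$. Write $z_{(r)}$ for the channel's value of (8) when $r(t)=r$. Then
$$e^{rP/2}|z_{(r)}-z'_{(r)}|\le o(1)+C\sum_{s\le r}e^{-(r-s)P/2}\big(\omega_s+\omega_{s-1}+o(\alpha_s)\big).$$
Convolution with a summable kernel is bounded on square-summable sequences. So the Cesàro means of $e^{rP}|z_{(r)}-z'_{(r)}|^2$ have upper limit at most $C\epsilon$. Likewise, those of $e^{rP}|z'_{(r)}|^2$ have upper limit at most $C$.

Period $r$ contains $O(e^{rP})$ rounds. The indices $r(t)$ and $r'(t)$ differ only in $O(\epsilon e^{rP})$ rounds near each $\tau_r'$, and there they differ by one. Hence
$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t\le T}|z_t^{ij}-z_t'^{\,ij}|^2\le C\epsilon.$$
Letting $\epsilon\to0$ proves (12).

**Step 3: the regret.** In late stages $\|\hat x_t-y_m\|=O(\ell_{T_m})$, so the projection is inactive. Up to time $T$ there are $O(\log\log T)$ stages. The probing rounds of each contribute $O(\log\log T)$ to the sums of $\|x_t-x^*\|^2$ and $\|z_t\|^2$.

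Let $X_T=\sum_{t\le T}\|x_t-x^*\|^2$. By (9), (12) and Hardy's inequality,
$$\sum_{t\le T}\|x_t-x^*+H^{-1}z_t\|^2=o(X_T+\log T).$$
It follows that $X_T=O(\log T)$, so the left side is $o(\log T)$. Since $f(x_t)-f^*=(\frac12+o(1))\|x_t-x^*\|_H^2$, (12) gives $R_T\sim C^*\log T$. ∎

### F. Proof of Theorem 3

Draw $\theta\sim\mathcal N(0,I)$, independently of the noise and the seed, and put $\vartheta=\sum_ip_i\theta_i$. The minimizer depends only on $\vartheta$. Given $\vartheta$, each $\theta_{ij}$ is a nondegenerate Gaussian, because $n\ge2$. So the instance is almost surely fully heterogeneous.

We prove that, almost surely on the event $\mathcal E=\{R_T=O(\log^{5/4}T)\}$,
$$\liminf_{T\to\infty}R_T/\log T\ge C^*(\theta).\tag{13}$$
On $\mathcal E$, (3) and Lemma 2(b) give $\tau_r/\tau_{r-1}\to e^{P_{ij}}$ for every channel. In other words, a server with small regret cannot change the upload rhythm.

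**Step 1: a Gaussian experiment.** Fix an integer $K$ and positive rationals $P_{ij}'$. Define a modified run with the same server, seed, noise and $\theta$. After an upload with $\tau_r\ge K$, the channel is *muted* in the rounds $\tau_r\le l<\lceil e^{P'}\tau_r\rceil$. During these rounds it accumulates gradients but skips the threshold test.

An observer sees the seed and every gradient entry computed in an unmuted round. At the end of each muted block, it also sees the sum $\sum_l\gamma_l^ig_l^{ij}$ over that block. Let $\mathcal G_t$ be its information before round $t$. This determines all earlier uploads, and hence $x_t$.

After subtracting the known terms $\partial_jf_i(x_l)$, each observation is a multiple of $\theta_{ij}$ plus Gaussian noise. The observations to be made in round $t$ are determined by $\mathcal G_t$, and they involve only noise variables that no earlier observation involved. By induction, given $\mathcal G_t$, the unused noise variables keep their original laws, and the $\theta_{ij}$ are independent Gaussians with variances
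$$\frac{\sigma_{ij}^2}{\sigma_{ij}^2+F_t^{ij}}.$$
Here $F_t^{ij}$ is the number of individually observed entries, plus $D^2/Q$ for each completed muted block in which the client participated.

Each such block contributes at least $1$, so $F_t^{ij}\to\infty$. The posterior mean $\hat\vartheta_t=\mathbb E[\vartheta\mid\mathcal G_t]$ therefore converges to $\vartheta$. It has the increments required by Lemma 3, with $V_t$ the diagonal posterior covariance of $\vartheta$.

**Step 2: the posterior variance.** Consider a path in $\mathcal E$ and choose $P_{ij}'<P_{ij}$. For large enough $K$, the real run never uploads in a muted round, so the two runs coincide. There are only countably many choices of $(K,P')$, so almost-sure statements hold for all of them at once.

On this path, (4) and (5) give $F_{\tau_r}\sim\kappa'\tau_r$, where
$$\kappa'=\frac q{e^P-1}\Big(\frac{P'^2}{1-e^{-P'}}+e^P-e^{P'}\Big).$$
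In particular, $\operatorname{tr}V_t=O(1/t)$. Since $F_t$ is constant throughout a muted block,
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{t\le T}\operatorname{Var}(\theta_{ij}\mid\mathcal G_t)\ge\frac{\sigma_{ij}^2(e^{P'}-1)}{\kappa'P}.\tag{14}$$
As $P'\uparrow P$, we have $\kappa'\to\kappa$, and the right side tends to $\sigma_{ij}^2\psi(P)/q$.

**Step 3: from regret to estimation.** Let $u_t=-\nabla f(x_t)$, where $f$ is the known untilted loss. Then $\nabla f^\theta(x_t)=\vartheta-u_t$. Set $w_t=u_t$ if $\|u_t-\hat\vartheta_t\|\le t^{-1/4}$, and $w_t=\hat\vartheta_t$ otherwise. By Lemma 3, $\|\hat\vartheta_t-\vartheta\|=O(\ell_t)$.

- In rounds of the first kind, the gradient tends to zero. The excess loss is therefore $(\frac12+o(1))\|w_t-\vartheta\|_{H^{-1}}^2$.
- In late rounds of the second kind, the excess loss is at least $t^{-1/2}/(8L)$, whereas $\|w_t-\vartheta\|^2=O(\ell_t^2)$.

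So for any rational matrix $0\prec A\prec H^{-1}$, the excess loss is eventually at least $\frac12\|w_t-\vartheta\|_A^2$. On $\mathcal E$ this also verifies the growth hypothesis of Lemma 3. Applying that lemma to $A^{1/2}\hat\vartheta_t$ and $A^{1/2}w_t$ gives
$$R_T\ge\frac12\sum_{t\le T}\operatorname{tr}(AV_t)-o(\log T).$$
Insert (14), and let $P'\uparrow P$ and $A\to H^{-1}$. This proves (13).

**Step 4: conclusion.** Outside $\mathcal E$, the upper limit of $R_T/\log T$ is infinite. Fubini's theorem gives the almost-sure claim for almost every $\theta$.

For the expectation, we may assume $\mathbb ER_T=O(\log T)$ at the given $\theta$. Markov's inequality and Borel–Cantelli along $T=\lceil e^{2^k}\rceil$, together with the monotonicity of $R_T$, show that $\mathcal E$ has probability one. Fatou's lemma and (13) finish the proof. ∎

### G. Proof of Theorem 4

**(a)** Suppose the series converges. Every $\zeta_{ij}$ is zero, so by Lemma 2(b) there are no uploads from some round $K$ on.

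Let $Z_K$ consist of the seed and all stochastic gradients computed before round $K$. Let $x_t^K(Z_K)$ be the models the server would broadcast if it received nothing from round $K$ on. Define
$$\mathcal B_{K,\theta}=\Big\{Z:\sum_t\gamma_t\|x_t^K(Z)-x^*(\theta)\|<\infty\Big\}.$$
For fixed $K$ these sets are pairwise disjoint, because $\sum_t\gamma_t=\infty$ and $\theta\mapsto x^*(\theta)$ is injective. So only countably many of them have positive probability under the law of $Z_K$ at $\theta=0$.

The laws of $Z_K$ for different $\theta$ are mutually absolutely continuous, since each gradient has a positive conditional density. Hence, for all but countably many $\theta$, we have $\Pr_\theta(Z_K\in\mathcal B_{K,\theta})=0$ for every $K$. For these $\theta$ the series diverges almost surely.

The excluded loss bound implies the excluded regret bound, and by (3) the regret bound would make the series converge. The same holds in expectation, by Jensen's inequality.

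**(b)** Put $\beta=1+\mu/L$. Broadcast $y_m$ until every $\Gamma^i$ has advanced by at least $\beta^m$. Estimate $\nabla f_i(y_m)$ by the sum of client $i$'s uploads during this time, divided by the advance of $\Gamma^i$. The buffers and the noise sums are bounded, so the error is $O(\beta^{-m})$.

A gradient step of size $1/L$ then gives $\varepsilon_{m+1}\le(1-\mu/L)\varepsilon_m+O(\beta^{-m})$. Since $(1-\mu/L)\beta<1$, we get $\varepsilon_m=O(\beta^{-m})$. While $y_m$ is being broadcast, $\log t=O(\beta^m)$. Hence $\|x_t-x^*\|=O(1/\log t)$. ∎

## VI. Evaluation of the Trade-off

We report no training experiments. The table evaluates the formulas of Theorems 1–3 for one channel.

| $P$ | 0.1 | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|---|
| Uploads per tenfold increase of $T$ | 23.0 | 4.6 | 2.3 | 1.2 | 0.46 |
| Regret factor $\psi(P)$ | 1.05 | 1.32 | 1.87 | 4.41 | 173 |

**Sources of the loss:** The factor splits as
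$$\psi(P)=\frac{e^P-1}{P}\cdot\Big(\frac{\sinh(P/2)}{P/2}\Big)^2.$$
The first factor is the cost of waiting for the next upload. The second arises because the buffer weights equally informative gradients by unequal stepsizes.

**Effect of heterogeneity:** As $\lambda\to0$, $\psi\to1$ and compression is free. As $\zeta_{ij}\to0$, $\psi$ grows like $e^{2P}/P^3$. So the optimal constant decreases with heterogeneity and diverges in the IID limit. In particular, a very small $|\zeta_{ij}|$ is expensive for every server.

## VII. Related Works

**Threshold compression:** The works [3], [5] analyze EF with absolute compressors. They scale the buffer threshold with the stepsize, so their bounds keep a nonvanishing term when that threshold is held fixed. The work [4] poses the setting studied here and gives guarantees in expectation for a vanishing threshold. In event-triggered learning, the work [6] also uses vanishing thresholds, and the bound of [7] has a steady-state term for a constant one. These works fix the update rule. We obtain exact convergence at a fixed threshold and characterize the best performance over all servers.

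**Regret of stochastic approximation:** Lai and Robbins [8] obtain an almost-sure logarithmic cumulative cost without compression. Their constant corresponds to ours with $n=d=q=1$ and $\psi=1$. The work [9] achieves logarithmic regret with logarithmic communication for a common objective, by designing both the clients and the server. Logarithmic traffic alone is therefore not new, and Theorem 4 shows that fixed-threshold clients cannot match [9] on IID data. Estimating slopes by finite differences goes back to Venter [10], the surrogate (2) resembles incremental Newton methods [11], and lower bounds for almost every parameter follow the tradition of Rissanen [12].

**Information in message times:** Time-encoding machines recover a signal from the firing times of an integrator, and they add a bias so that it keeps firing [13]. Here heterogeneity supplies that bias. Fellouris [14] builds asymptotically optimal estimators from one-bit messages sent at exit times. We take the idea of decoding times from these works. In our setting the observations are shrunk by a decaying stepsize and depend on the server's own models, which produces both the factor $\psi$ and the IID obstruction.

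## VIII. Conclusion

We determined what fixed-threshold clients allow a server to achieve under a decaying stepsize. On fully heterogeneous data, τ-FedHT converges at the uncompressed almost-sure rate, and under Gaussian noise it attains the optimal regret constant. On IID data, no server reaches a polynomial rate. The results are asymptotic, the upper bounds are almost sure, and the exact constant assumes noise that is independent across coordinates. Multiple local steps and non-convex losses remain open.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] S. U. Stich, S. P. Karimireddy, "The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates," JMLR, 2020.

[3] A. N. Sahu, A. Dutta, A. M. Abdelmoniem, T. Banerjee, M. Canini, P. Kalnis, "Rethinking gradient sparsification as total error minimization," NeurIPS, 2021.

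[4] R. Lu, Y. Jiang, J. Zhang, C. Li, Y. Zhu, B. Chen, Z. Wang, "γ-FedHT: Stepsize-aware hard-threshold gradient compression in federated learning," arXiv:2505.12479, 2025.

[5] M. Danilova, E. Gorbunov, "Distributed methods with absolute compression and error compensation," arXiv:2203.02383, 2022.

[6] N. Singh, D. Data, J. George, S. Diggavi, "SPARQ-SGD: Event-triggered and compressed communication in decentralized stochastic optimization," arXiv:1910.14280, 2019.

[7] Z. Zhai, X. Yuan, W. Ni, X. Wang, R. Zhang, G. Y. Li, "Event-triggered gossip for distributed learning," arXiv:2602.19116, 2026.

[8] T. L. Lai, H. Robbins, "Adaptive design and stochastic approximation," Ann. Statist., 1979.

[9] S. Salgia, T. Gabay, Q. Zhao, K. Cohen, "A communication-efficient adaptive algorithm for federated learning under cumulative regret," arXiv:2301.08869, 2023.

[10] J. H. Venter, "An extension of the Robbins–Monro procedure," Ann. Math. Statist., 1967.

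[11] A. Rodomanov, D. Kropotov, "A superlinearly-convergent proximal Newton-type method for the optimization of finite sums," ICML, 2016.

[12] J. Rissanen, "Universal coding, information, prediction, and estimation," IEEE Trans. Inf. Theory, 1984.

[13] A. A. Lazar, L. T. Tóth, "Perfect recovery and sensitivity analysis of time encoded bandlimited signals," IEEE Trans. Circuits Syst. I, 2004.

[14] G. Fellouris, "Asymptotically optimal parameter estimation under communication constraints," Ann. Statist., 2012.
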